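\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dv}{\mathop{\mathrm{div}}}
\newcommand{\dst}{\rightsquigarrow}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{The Robustness Premium as a Minimax Rate:\\ Limit Theorems for Wasserstein DRO with Rough Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic programs in which the decision shifts a random vector with a log-Lipschitz conditional density and the expected loss grows quadratically away from its minimizer. The loss may be nonconvex and discontinuous, with at most linear growth. Let $\omega(\delta)$ be the amount by which a quadratic Wasserstein adversary with budget $\delta$ can raise the expected loss of the optimal decision. We prove that distributionally robust optimization (DRO) with budget $1/n$ has expected regret $O(\omega(1/n)^2)$. For monotone losses and nondegenerate interior solutions, $\omega(1/n)^2$ is also the local minimax regret over Lipschitz perturbations of the density, up to constants. Thus one budget is rate optimal for every such loss. Empirical risk minimization is not. If, in addition, the loss has a gradient in $L^r$ for some $r>1$ and $\omega(\delta)\asymp\delta^\gamma$ with $\gamma<1/2$, its regret is larger by a power of $n$. Under further regularity we obtain in that case a normal limit for the DRO solution at rate $n^{-\gamma}$, with a variance that decreases as the budget increases.
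\end{abstract}

\section{Introduction}

For smooth losses, the large sample behavior of distributionally robust optimization (DRO) can be read off from that of empirical risk minimization (ERM). Blanchet and Shapiro \cite{BS} organize this theory around an expansion of the worst-case expected loss in powers $\delta^\gamma$ of the uncertainty size. Depending on how fast $\delta$ tends to zero, the DRO solution is equivalent to the ERM solution, has the same noise plus a bias, or is dominated by the bias. The noise is never reduced. Indeed, Lam \cite{Lam} shows that in smooth nondegenerate problems a vanishing amount of robustness cannot improve on ERM to first order.

This paper determines what robustness achieves when the loss is not smooth and there is no distribution shift. For a large class of problems, the sensitivity of the optimal \emph{value} to a Wasserstein perturbation turns out to be the best accuracy with which the optimal \emph{solution} can be estimated. DRO attains this accuracy, while ERM in general does not.

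Let $X_1,\dots,X_n$ be i.i.d.\ copies of $X=(Y,Z)\sim P_*$, with empirical measure $P_n$. Here $Y\in\R^k$, and $Z$ takes values in a Polish space. We consider losses
\begin{equation}\label{loss}
l(x,\theta)=g(\theta)+\psi\big(y-T(z)\theta,\,z\big),\qquad \theta\in\Theta,
\end{equation}
where $\Theta\subset\R^m$ is compact, $g$ is continuous, and the function $\psi$ and the $k\times m$ matrix $T$ are Borel measurable. This is the form of a two-stage stochastic program with right-hand side $Y$, technology matrix $T$ and second-stage value $\psi$ (cf.\ \cite{SDR}). The second stage may have integer variables, fixed charges or concave costs. The form \eqref{loss} also covers linear classification with one normalized coefficient and a margin loss such as the 0--1 loss.

Put $f(\theta):=\E_{P_*}[l(X,\theta)]$ and $f_n(\theta):=\E_{P_n}[l(X,\theta)]$. Let $\theta^*$ minimize $f$, and let $R(\theta):=f(\theta)-f(\theta^*)$ be the regret. We use the squared Wasserstein distance that moves $Y$ and keeps $Z$ fixed,
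\[
D(P,Q):=\inf\big\{\E|Y-Y'|^2:\ (Y,Z)\sim P,\ (Y',Z)\sim Q\big\},
\]
and define
\[
\F_P(\theta,\delta):=\sup_{Q:\,D(P,Q)\le\delta}\E_Q[l(X,\theta)].
\]
We write $\F_n$ when $P=P_n$ and $\F$ when $P=P_*$. The DRO solution $\bar\theta_n$ is a minimizer of $\F_n(\cdot,\delta_n)$ over $\Theta$. The central quantity is the \emph{robustness premium}
\begin{equation}\label{premium}
\omega(\delta):=\F(\theta^*,\delta)-f(\theta^*),\qquad \omega_n:=\omega(1/n).
\end{equation}

Throughout, we assume that $T$ is bounded, $\psi$ grows at most linearly, $Y$ has a log-Lipschitz density given $Z$, $f$ grows quadratically away from $\theta^*$, and the problem is not noiseless (Assumption \ref{A1}). Our results are the following.
\begin{itemize}
\item[(i)] With $\delta_n=1/n$ we have $\E[R(\bar\theta_n)]\le C\omega_n^2$ for every $n$ (Theorem \ref{upper}). No continuity, convexity or entropy condition is placed on $\psi$.
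\item[(ii)] Suppose also that $\psi$ is monotone, the decision can lower all of its arguments at once, and $\theta^*$ is a nondegenerate interior minimizer (Assumption \ref{A2}). Then the minimax regret over small Lipschitz perturbations of the density is of order exactly $\omega_n^2$, and DRO attains it (Theorem \ref{minimax}). The constants are uniform in $\psi$.
\item[(iii)] If moreover $\nabla\psi\in L^r$ for some $r>1$ and $\omega(\delta)\asymp\delta^\gamma$ with $\gamma<1/2$, then the regret of ERM exceeds that of DRO by a power of $n$ (Theorem \ref{gap}). This happens at $P_*$ itself, and not only in a worst case.
\item[(iv)] In the setting of (iii), suppose that $\F(\theta,\delta)=f(\theta)+\varrho(\theta)\delta^\gamma+o(\delta^\gamma)$ and $\delta_n=\beta/n$. Under the additional regularity conditions of Theorem \ref{clt},
\[
n^\gamma(\bar\theta_n-\theta^*)\dst \nabla^2f(\theta^*)^{-1}\big(2\gamma\varrho(\theta^*)\beta^{\gamma-1/2}\xi-\beta^\gamma\nabla\varrho(\theta^*)\big),
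\]
where $\xi$ is a centered normal vector whose law does not depend on $\beta$.
\end{itemize}
So, in the setting of (ii), the exponent $\gamma$ of \cite{BS} is the minimax exponent of the stochastic program. It equals $1/2$ for Lipschitz losses and $1/3$ for a jump, and it takes every value in between for concave power costs. The bias in (iv) has the form found in \cite{BS}. The factor $\beta^{\gamma-1/2}$ on the noise is invisible in the smooth case $\gamma=1/2$.

The budget $1/n$ was proposed for smooth problems in \cite{BKM}, and the corresponding limit laws are in \cite{BMS,BS}. For smooth or Lipschitz losses, the known gains of DRO in expected regret are of second order \cite{AP,GKL}, unless correct side information is available \cite{LW}. Gains in rate over ERM are known for other reasons, namely small variance at the optimum \cite{DN} and rare tail events \cite{YY}. Local minimax theory for smooth and for linear problems is developed in \cite{DR,YY}, and \cite{VEK} proves that relative entropy DRO is optimal in a large deviations sense. We are not aware of an earlier result that identifies the premium \eqref{premium} with a minimax rate.

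Our claims have three limits. Optimality is up to constants, and it is relative to Lipschitz densities. When more smoothness is known, kernel smoothing can be faster \cite{Hor}. The density condition excludes Gaussian tails. Finally, we do not address the computation of $\bar\theta_n$.

Section \ref{sec-erm} states the assumptions and bounds the regret of ERM from below. Section \ref{sec-gp} develops general principles for the Wasserstein adversary. These are applied to regret in Section \ref{sec-regret} and to the limit law of the solutions in Section \ref{sec-sol}.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\one=(1,\dots,1)^T\in\R^k$, $\I$ for an indicator and $\dst$ for convergence in distribution. Expectations and norms $\|\cdot\|_r$ refer to $P_*$ unless indicated otherwise, and $(P_n-P_*)h:=\E_{P_n}[h]-\E[h]$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $k$, $m$ and the constant $L$ below. Measurability is understood in the universal sense, which is enough for suprema of Borel functions.

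\section{Statistics of ERM: Rough Losses}\label{sec-erm}

\subsection{Assumptions}

Fix a constant $L\ge1$.

\begin{assumption}\label{A1}
{\rm (i)} $|\theta|\le L$ on $\Theta$, $\|T(z)\|\le L$, $\E|\psi(Y,Z)|<\infty$, and
\[
|\psi(s,z)-\psi(s',z)|\le L(1+|s-s'|)\quad\text{for all }s,s',z.
\]
{\rm (ii)} Given $Z=z$, the vector $Y$ has a positive density $p(\cdot|z)$ whose logarithm is $L$-Lipschitz.
{\rm (iii)} $R(\theta)\ge|\theta-\theta^*|^2/L$ on $\Theta$.
{\rm (iv)} $\Var[l(X,\theta^\circ)-l(X,\theta^*)]\ge1/L$ for some $\theta^\circ\in\Theta$.
\end{assumption}

The growth condition in (i) allows jumps. It holds for bounded $\psi$, and for finite value functions of mixed-integer linear programs with a rational constraint matrix \cite{BJ}. Condition (ii) holds for logistic, Laplace and Student densities, and for their convolutions with any distribution. Condition (iv) excludes noiseless problems.

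\begin{assumption}\label{A2}
{\rm (i)} For every $z$, the function $\psi(\cdot,z)$ is nondecreasing in each coordinate, and there is a unit vector $e$, which may depend on $z$, with $T(z)e\ge\one/L$.
{\rm (ii)} The ball $U$ of radius $1/L$ around $\theta^*$ lies in $\Theta$. On $U$, the function $f(\theta)-|\theta|^2/L$ is convex and $R(\theta)\le L|\theta-\theta^*|^2$.
\end{assumption}

Monotonicity is automatic when the second-stage constraints have the form $W(u,z)\ge y-T(z)\theta$, whatever the function $W$ and the cost of the recourse action $u$.

In the proofs we translate $\Theta$ and replace $Y$ by $Y-T(Z)\theta^*$, so that $\theta^*=0$ and $|\theta|\le2L$. We also suppress $z$ from the notation, and a function of $s$ inside an expectation is evaluated at $Y$. Assumption \ref{A1}(ii) implies that for $h\ge0$ and any shift $w=w(Z)$ with $|w|\le a$,
\begin{equation}\label{shift}
e^{-La}\,\E[h(Y)]\le\E[h(Y+w)]\le e^{La}\,\E[h(Y)].
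\end{equation}

Under Assumption \ref{A2}(i), define
\[
J_a(s):=\psi(s)-\psi(s-a\one)\ge0,\qquad\Gamma(a):=\E[J_a^2].
\]
For $0<b\le a\le C$ and $|w(Z)|\le a$ we have
\begin{equation}\label{mono}
\E[J_a]\le Ca,\qquad \E|\psi(Y+w)-\psi(Y)|\le Ca,\qquad\Gamma(b)\le C(b/a)\Gamma(a).
\end{equation}
Indeed, $J_{Nb}(s)=\sum_{j=0}^{N-1}J_b(s-jb\one)$ is a sum of nonnegative terms. By \eqref{shift}, $\E[J_{Nb}]\ge cN\E[J_b]$ and $\Gamma(Nb)\ge cN\Gamma(b)$ whenever $Nb\le C$. This gives the first and third bounds. The second follows from $|\psi(s+w)-\psi(s)|\le J_{2a}(s+a\one)$.

Using a finite $(2L^2)^{-1}$-net of the unit sphere, we can also partition the range of $Z$ into at most $C$ \emph{cells} $A$, each with a unit vector $e_A$ such that $Te_A\ge\one/(2L)$ on $A$. Then
\begin{equation}\label{cell}
\psi(s)-\psi(s-T\theta)\ge J_a(s)\qquad\text{for }z\in A\text{ and }\theta=2La\,e_A.
\end{equation}

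\subsection{A Lower Bound for the Regret}

Let $\theta_n\in\Theta$ be any estimator with $f_n(\theta_n)\le\inf_\Theta f_n+1/n$.

\begin{proposition}\label{erm}
Suppose that Assumptions {\rm\ref{A1}} and {\rm\ref{A2}} hold. There are $c,C$ such that, if $Cn^{-1/2}\le a\le c$ and $\Gamma(a)\ge na^4$, then $R(\theta_n)\ge ca^2$ with probability at least $c$.
\end{proposition}

\pf Put $\zeta:=(\Gamma(a)/n)^{1/2}$, so that $\zeta\ge a^2\ge1/n$. Choose a cell $A$ with $\E[J_a^2\I_A]\ge c\Gamma(a)$. Let $\theta_1:=2La\,e_A\in U$ and $d:=\psi(Y-T\theta_1)-\psi(Y)$. By \eqref{cell} and \eqref{mono},
\[
\E[d^2]\ge c\Gamma(a),\qquad(\E[d])^2\le Ca^2\le C\Gamma(a)/(na^2).
\]
Hence $\Var[d]\ge c\Gamma(a)$ once $na^2$ is large. Also $|d|\le C$ and $R(\theta_1)\le C\zeta$. The error in the Berry--Esseen theorem for the sample mean of $d$ is at most $C(n\Var[d])^{-1/2}\le C/(na^2)$. Therefore $f_n(\theta_1)\le f_n(0)-3\zeta$ with probability at least some $c_1>0$.

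Now consider the functions $\psi(y-T\theta)-\psi(y)$ with $|\theta|\le\kappa a$, where $\kappa\le1/(2L)$. By monotonicity and \eqref{mono}, they have an envelope $F$ with $\|F\|_2^2\le C\kappa\Gamma(a)$. For $x\le1$ they are covered by $(C/x)^m$ brackets of squared $L^2$ size at most $Cx\kappa\Gamma(a)$. The bracketing inequality \cite[Theorem 2.14.2]{VW},
\[
\E\sup_h|(P_n-P_*)h|\le Cn^{-1/2}\int_0^{\|F\|_2}\sqrt{1+\log N_{[\,]}(u)}\,du,
\]
bounds the expected supremum by $C\kappa^{1/2}\zeta$. Fix $\kappa$ so that the supremum exceeds $\zeta$ with probability at most $c_1/2$. Then, with probability at least $c_1/2$,
\[
\inf_{|\theta|\le\kappa a}f_n(\theta)\ge f_n(0)-\zeta\ge f_n(\theta_1)+2/n .
\]
On this event $|\theta_n|>\kappa a$, and Assumption \ref{A1}(iii) completes the proof. \qed

The balance $\Gamma(a)=na^4$ is the one behind the cube root asymptotics of Kim and Pollard \cite{KP}. Nonstandard rates at cusps go back to \cite{PR}. Upper bounds for ERM solutions of H\"older and mixed-integer programs are given in \cite{Kra}.

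\section{Statistics of DRO: General Principles}\label{sec-gp}

Assumption \ref{A1} is in force throughout this section.

\subsection{The Bias Controls the Variance}

For $t>0$ define
\[
\psi_t(s):=\sup_{v\in\R^k}\Big\{\psi(s+v)-\frac{|v|^2}{2t}\Big\},\qquad l_t(x,\theta):=g(\theta)+\psi_t(y-T\theta).
\]
By measurable selection, $\sup_{\delta\ge0}\{\F_P(\theta,\delta)-\delta/(2t)\}=\E_P[l_t(X,\theta)]$. Since $\F_P(\theta,\cdot)$ is finite, concave and nondecreasing, this gives the usual dual formula (cf.\ \cite{BM,GK,ZYG})
\begin{equation}\label{dual}
\F_P(\theta,\delta)=\inf_{t>0}\Big\{\frac{\delta}{2t}+\E_P[l_t(X,\theta)]\Big\},\qquad\delta>0.
\end{equation}
A change of $\theta$ can be offset by a shift of $Y$ of comparable size. Hence $\F_P(\cdot,\delta)$ is continuous for $\delta>0$, and $\bar\theta_n$ exists. Put
\[
B(\theta,t):=\E[(\psi_t-\psi)(Y-T\theta)],\qquad B(t):=B(\theta^*,t).
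\]
Then $B$ is nonnegative and nondecreasing in $t$, and $\omega(\delta)=\inf_t\{\delta/(2t)+B(t)\}$. By \eqref{shift},
\begin{equation}\label{bias}
cB(t)\le B(\theta,t)\le CB(t),\qquad|B(\theta,t)-B(t)|\le C|\theta|B(t).
\end{equation}

We recall some standard facts about the sup-convolution $\psi_t$ (cf.\ \cite{LL}). Let $t\le4$. Replacing $\psi$ by its upper semicontinuous hull $\bar\psi$ does not change $\psi_t$, and the supremum is then attained. Every maximizer satisfies $|v|^2\le2tL(1+|v|)$, so $|v|\le Ct^{1/2}$. The function $\psi_t(s)+|s|^2/(2t)$ is convex. At each point of differentiability the maximizer is unique and equals
\[
v_t(s):=t\nabla\psi_t(s).
\]
This is the displacement that the adversary applies to $s$. It follows that
\begin{gather}
0\le\psi_t-\psi\le C,\qquad|\nabla\psi_t|\le Ct^{-1/2},\qquad0\le\psi_{t'}-\psi_t\le C(t'-t)/t\quad(t\le t'\le4),\label{crude}\\
(v_t(s)-v_t(s'))^T(s-s')\ge-|s-s'|^2,\label{monmap}\\
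\psi_{t'}\ge\psi_t+\tfrac12|v_t|^2(1/t-1/t')\qquad\text{for all }t'>0.\label{subgrad}
\end{gather}

The next proposition bounds the variance of the gradient of $l_t$ in terms of the bias $B(t)$, for an arbitrary $\psi$.

\begin{proposition}\label{envelope}
{\rm (a)} $B(t)\ge ct$ for $t\le1$, and $\omega_n\ge cn^{-1/2}$.

{\rm (b)} $B(2t)\le CB(t)$ and $\E|v_t|^2\le CtB(t)$ for $t\le2$.

{\rm (c)} $\E|\nabla\psi_{t'}-\nabla\psi_t|^2\le C(t'-t)B(t)/t^2$ for $t\le1$ and $t\le t'\le2t$.
\end{proposition}

\pf Part (a). Let $w:=T\theta^\circ$. The variable $\psi(Y-w)-\psi(Y)$ is bounded by $C$ and has variance at least $1/L$, so its mean absolute value is at least $c$. Telescoping and \eqref{shift} give $\E|\psi(Y-w/N)-\psi(Y)|\ge c/N$ for every integer $N\ge1$. On the other hand,
\[
|\psi(s')-\psi(s)|\le(\psi_t-\psi)(s)+(\psi_t-\psi)(s')+|s-s'|^2/(2t).
\]
Hence $c/N\le CB(t)+C/(tN^2)$. Taking $N$ to be a large multiple of $\lceil1/t\rceil$ gives $B(t)\ge ct$. Then $\omega_n\ge\inf_t\{1/(2nt)+c\min(t,1)\}\ge cn^{-1/2}$.

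Part (b). Let $v:=v_{2t}(s)$ and $\sigma(s):=s+v/2$. From the definitions,
\[
\psi_t(\sigma(s))\ge\bar\psi(s+v)-\frac{|v|^2}{8t}=\psi_{2t}(s)+\frac{|v|^2}{8t},\qquad\psi(\sigma(s))\le\psi_{2t}(s)+\frac{|v|^2}{16t}.
\]
Together with \eqref{subgrad}, this yields
\[
\psi_{2t}(s)-\psi_t(s)\le|v|^2/(4t)\le4(\psi_t-\psi)(\sigma(s)).
\]
By \eqref{monmap}, $|\sigma(s)-\sigma(s')|\ge|s-s'|/2$. So the image of Lebesgue measure under $\sigma$ is at most $2^k$ times Lebesgue measure. Since $|\sigma(s)-s|\le C$, we also have $p(s)\le Cp(\sigma(s))$. Integrating gives $B(2t)\le CB(t)$. Finally, \eqref{subgrad} with $t'=2t$ gives $\E|v_t|^2\le4tB(2t)$.

Part (c). Fix $z$, and put $u:=\psi_{t'}-\psi_t$ and $W:=\psi_{2t}-\psi_t$. Since $\psi_t(s)$ is convex in $1/t$, we have $0\le u\le\eta W$ with $\eta:=2(1-t/t')$. By semiconvexity, $\mu:=\dv\nabla\psi_t+k/t$ and $\dv\nabla\psi_{t'}+k/t$ are nonnegative measures. In particular $-\dv\nabla u\le\mu$. Testing this inequality with $up\ge0$ gives
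\[
\int\nabla u^T\nabla(up)\le\int up\,d\mu\le\eta\int Wp\,d\mu=\eta\int\Big(\frac{kWp}{t}-\nabla\psi_t^T\nabla(Wp)\Big).
\]
The integrations by parts are justified by a cutoff, because $u$, $W$ and the gradients of the envelopes are bounded and $|\nabla p|\le Lp$. Using this last bound and \eqref{crude}, we get
\[
\int|\nabla u|^2p\le C\eta\int\big(|\nabla\psi_t|^2+|\nabla\psi_{2t}|^2+W/t\big)p.
\]
Average over $z$ and apply (b). \qed

Part (b) explains why a single budget suits all losses. The sampling error of the gradient of $l_t$ is of order at most
\[
\Big(\frac{B(t)}{nt}\Big)^{1/2}\le\frac1{2nt}+B(t).
\]
By \eqref{bias}, the right side also bounds the bias of that gradient. When $\delta=1/n$, it is exactly the expression that \eqref{dual} minimizes over $t$. The dual variable therefore acts as a bandwidth that balances bias and variance.

\subsection{The Worst-Case Displacement}

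We will need a Lipschitz function that dominates $|v_t|$ and has comparable moments. Define
\[
q_t(s):=\sup_x\big(3|v_t(x)|-|s-x|_\infty\big)_+,
\]
where $x$ ranges over the points of differentiability of $\psi_t$. This function is $1$-Lipschitz, and $3|v_t|\le q_t\le C$.

\begin{proposition}\label{displ}
Let $t,a\in(0,1]$.

{\rm (a)} $\E[q_t^r]\le C_r\E|v_t|^r$ for each $r>1$, where $C_r$ depends also on $r$.

{\rm (b)} $\E|v_t(Y+w)-v_t(Y)|^2\le C\,\E[\min(q_t^2,aq_t)]$ if $|w(Z)|\le a$.

{\rm (c)} Under Assumption {\rm\ref{A2}(i)},
\begin{equation}\label{key}
B(t)\le Ca^{-1}\E[q_tJ_a]+\E\big[(\psi_t-\psi)\I\{|v_t|<a\}\big],
\end{equation}
and the last term is at most $Ca$.
\end{proposition}

\pf We drop the subscript of $v_t$ and $q_t$.

Part (a). Suppose that $|s-x|_\infty<3\rho$, where $\rho:=|v(x)|$. By \eqref{monmap}, $|v(x')|\ge\rho/4$ for a.e.\ $x'$ such that $|x'-x|\le\rho/4$ and the angle between $x'-x$ and $v(x)$ is at most $\pi/3$. These points fill a volume $c\rho^k$ within distance $C\rho$ of $s$. Hence $q\le CM|v|$, where $M$ is the Hardy--Littlewood maximal operator restricted to radii at most $C$. On balls of bounded radius $p$ is comparable to a constant, so $M$ is bounded on $L^r(p)$, uniformly in $z$.

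Part (b). Fix $z$ and let $\chi:=(q-a)_+$. The distributional Jacobian $Dv$ plus the identity is a positive semidefinite matrix of measures. So its variation satisfies $|Dv|\le C(\dv v+k+1)$. Integrating by parts and using $|v|\le q\le C$, we obtain
\[
\int\chi p\,d|Dv|\le C\int\big(|v||\nabla(\chi p)|+\chi p\big)\le C\int_{\{q>a\}}qp.
\]
If $q(s)\ge4a$, then $|v(s+w)-v(s)|\le q(s)\le2\chi(s+xw)$ for all $x\in[0,1]$. Use this for one factor of the square. Bound the other factor by the integral of $|Dv|$ along the segment from $s$ to $s+w$, after mollification. This gives
\[
\int_{\{q\ge4a\}}|v(s+w)-v(s)|^2p(s)\,ds\le Ca\int\chi p\,d|Dv|\le Ca\int_{\{q>a\}}qp .
\]
If $q(s)<4a$, then $q(s+w)<5a$ and $|v(s+w)-v(s)|^2\le q(s)^2+q(s+w)^2$. This region contributes at most $C\int_{\{q<5a\}}q^2p$.

Part (c). Suppose that $|v(s)|\ge a$, and let $N:=\lfloor|v(s)|/a\rfloor+1$. Then $|v(s)|<Na\le2|v(s)|$, and $q(s+ja\one)\ge|v(s)|\ge ja/2$ for $1\le j\le N$. By monotonicity,
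\[
\psi_t(s)-\psi(s)\le\psi(s+Na\one)-\psi(s)\le\sum_{j\ge1}\big(J_a\I\{ja\le2q\}\big)(s+ja\one).
\]
Only terms with $ja\le C$ are nonzero. By \eqref{shift}, the expectation of the sum is at most $Ca^{-1}\E[qJ_a]$. If $|v(s)|<a$, then $\psi_t(s)-\psi(s)\le J_a(s+a\one)$, and \eqref{mono} applies. \qed

\subsection{The Sampling Error}

Let $h_{\theta,t}(x):=\psi_t(y-T\theta)-\psi_t(y)$. Then
\begin{equation}\label{decomp}
\E_{P_n}[l_t(X,\theta)-l_t(X,0)]=R(\theta)+B(\theta,t)-B(t)+(P_n-P_*)h_{\theta,t}.
\end{equation}
The dual variable is chosen from the data, so we must control the last term uniformly in $t$.

\begin{proposition}\label{chain}
Let $n\ge2$.

{\rm (a)} Let functions $\phi_u$ be indexed by a subset of $[-1,1]^{m+1}$. Suppose that
\begin{gather*}
\|\phi_u\|_2\le\sigma,\qquad\|\phi_u-\phi_{u'}\|_2\le\sigma|u-u'|^{1/4},\\
\sup|\phi_u|\le b,\qquad\sup|\phi_u-\phi_{u'}|\le nb|u-u'|.
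\end{gather*}
Then $\big\|\sup_u|(P_n-P_*)\phi_u|\big\|_4\le C(\sigma n^{-1/2}+bn^{-1}\log^2n)$.

{\rm (b)} Let $t_0\le1$ and $1/n\le\rho\le2L$. Index the functions $h_{\theta,t}$ with $|\theta|\le\rho$ and $t_0\le t\le2t_0$ by $u=(\theta/\rho,\,t/t_0-1)$. They satisfy the conditions of {\rm (a)}, even with exponent $1/2$ in place of $1/4$, for
\[
\sigma=C\rho\,(B(t_0)/t_0)^{1/2},\qquad b=C\rho\,t_0^{-1/2}.
\]
\end{proposition}

\pf Part (a). Consider $N\ge2$ functions bounded by $b$, with $L^2$ norms at most $\sigma$. By Bernstein's inequality, the maximum of their sampling errors has $L^4$ norm at most $C(\sigma\sqrt{\log N/n}+b\log N/n)$ \cite[Lemma 2.2.10]{VW}. Chain along nets of mesh $2^{-j}$, which have at most $C2^{(m+1)j}$ points. Level $j$ contributes at most
\[
C\big(\sigma2^{-j/4}\sqrt{(j+1)/n}+b(j+1)/n\big).
\]
Stop when $2^{-j}\le n^{-2}$. The remaining error is then at most $Cb/n$.

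Part (b). The uniform bounds follow from \eqref{crude}. Almost surely,
\[
h_{\theta,t}-h_{\theta',t}=-\int_0^1\nabla\psi_t\big(Y-T\theta'-xT(\theta-\theta')\big)^TT(\theta-\theta')\,dx .
\]
The $L^2$ bounds follow from this identity, \eqref{shift} and Proposition \ref{envelope}(b),(c). For the increment in $t$, use the identity with $\theta'=0$. \qed

\section{The Principles in Action: Regret}\label{sec-regret}

\subsection{The Upper Bound}

\begin{theorem}\label{upper}
Suppose that Assumption {\rm\ref{A1}} holds, and let $\delta_n=\beta/n$ with $\beta\in[1/L,L]$. Then, for every $n\ge1$,
\[
\E[R(\bar\theta_n)]\le C\omega_n^2 .
\]
The same holds if $\beta$ is an $L$-Lipschitz function of $\theta$ with values in $[1/L,L]$.
\end{theorem}

\pf By \eqref{dual} with $t=1$, we have $0\le\F_n-f_n\le C$. Also, $l(x,\theta)-l(x,0)$ differs from $g(\theta)-g(0)$ by at most $C$. Hence $R(\bar\theta_n)\le C$ always, and we may assume that $\omega_n$ is below a small constant. By Proposition \ref{envelope}(a), $n$ is then large.

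We first locate the dual variable. Let $\tau:=n^{-2}$. Choose $t_*$ with $1/(2nt_*)+B(t_*)\le2\omega_n$. Since $B(1)\ge c$, we have $\tau\le t_*\le1$. Put $d_{\theta,t}:=l_t(\cdot,\theta)-l_\tau(\cdot,\theta)$, and let $\mathcal E_n$ be the event that
\begin{equation}\label{event}
|(P_n-P_*)d_{\theta,t}|\le n^{-1/8}\,\E[d_{\theta,t}]+n^{-1/2}\qquad\text{for all }\theta\in\Theta,\ t\in[\tau,1].
\end{equation}
By \eqref{crude}, these functions take values in $[0,C]$ and are $Cn^2$-Lipschitz in $(\theta,t)$. For one function, Bernstein's inequality shows that half the right side of \eqref{event} is exceeded with probability at most $2\exp(-cn^{3/8})$. A union bound over a net of mesh $n^{-3}$ gives $\Pr(\mathcal E_n^c)\le C/n$.

Work on $\mathcal E_n$, and let $M_n(\theta,t):=\delta_n/(2t)+\E_{P_n}[l_t(X,\theta)]$. Suppose that $M_n(\theta,t)\le M_n(\theta,t_*)$. Then $t\ge\tau$, since otherwise $\delta_n/(2t)\ge cn$ while $l_{t_*}-l_t\le C$. By \eqref{event} and \eqref{bias},
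\[
\frac{\delta_n}{2t}+\E_{P_n}[d_{\theta,t}]\le\frac{\delta_n}{2t_*}+\E_{P_n}[d_{\theta,t_*}]\le C\omega_n .
\]
Both terms on the left are nonnegative. The first gives $t\ge t_1:=c/(n\omega_n)$. The second, with \eqref{event} and $B(\tau)\le2\omega_n$, gives $B(\min(t,1))\le C\omega_n$. As $\omega_n$ is small, this forces $t<1$. Thus for every $\theta$ the infimum in \eqref{dual} is attained in the deterministic interval
\[
I_n:=\{t\in[t_1,1]:\ B(t)\le C\omega_n\}.
\]
In particular, $(\bar\theta_n,\bar t_n)$ minimizes $M_n$ for some $\bar t_n\in I_n$.

Next we bound the noise. Let $N(\rho)$ be the supremum of $|(P_n-P_*)h_{\theta,t}|$ over $|\theta|\le\min(\rho,2L)$ and $t\in I_n$. Apply Proposition \ref{chain} with each $t_0=2^jt_1\in I_n$. For $\rho\ge1/n$,
\[
\|N(\rho)\|_4\le C\rho\sum_{j\ge0}2^{-j/2}\Big(\sqrt{\frac{\omega_n}{nt_1}}+\frac{\log^2n}{n\sqrt{t_1}}\Big)\le C\rho\,\omega_n\Big(1+\frac{\log^2n}{\sqrt{n\omega_n}}\Big)\le C\rho\,\omega_n ,
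\]
where the last step uses $\omega_n\ge cn^{-1/2}$.

Since $M_n(\bar\theta_n,\bar t_n)\le M_n(0,\bar t_n)$, we obtain from \eqref{decomp} and \eqref{bias} that
\begin{equation}\label{basic}
R(\bar\theta_n)\le C\omega_n|\bar\theta_n|+N(|\bar\theta_n|).
\end{equation}
If $\beta$ depends on $\theta$, there is an extra term $|\beta(\bar\theta_n)-\beta(0)|/(2n\bar t_n)\le C\omega_n|\bar\theta_n|$, so \eqref{basic} still holds.

Suppose that $x\omega_n^2<R(\bar\theta_n)\le2x\omega_n^2$, with $x$ above a large constant. Then $|\bar\theta_n|\le\sqrt{2Lx}\,\omega_n$, and \eqref{basic} gives $N(\sqrt{2Lx}\,\omega_n)\ge x\omega_n^2/2$. By Markov's inequality this has probability at most $Cx^{-2}$. Summing over $x,2x,4x,\dots$ yields
\begin{equation}\label{tail}
\Pr\big(\mathcal E_n\cap\{R(\bar\theta_n)>x\omega_n^2\}\big)\le Cx^{-2}.
\end{equation}
Integrate in $x$. The event $\mathcal E_n^c$ contributes at most $C/n\le C\omega_n^2$. \qed

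The last sentence of the theorem covers an adversary who also moves the technology matrix. Suppose that $Z=T$, that $\psi$ does not depend on $z$, and that the transport cost is $|y-y'|^2+\|T-T'\|_F^2$. Changing $y-T\theta$ by $v$ then costs $|v|^2/(1+|\theta|^2)$. This is our model with budget $\delta_n(1+|\theta|^2)$.

For the 0--1 loss and the 1-Wasserstein distance, Ho-Nguyen and Wright \cite{HW} showed that DRO replaces the jump by a ramp. Theorem \ref{upper} quantifies the statistical effect of this kind of smoothing for arbitrary $\psi$. Expansions of the premium for smooth and piecewise smooth losses can be found in \cite{BDOW,GCK}.

\subsection{Local Minimax Optimality}

Let $\mathfrak N_\varepsilon$ be the set of probability measures $P$ with $dP/dP_*=1+h$, where $|h|\le\varepsilon$ and $h(\cdot,z)$ is $\varepsilon$-Lipschitz for every $z$. Write $f_P(\theta):=\E_P[l(X,\theta)]$ and $R_P:=f_P-\min_\Theta f_P$.

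\begin{theorem}\label{minimax}
Suppose that Assumptions {\rm\ref{A1}} and {\rm\ref{A2}} hold, and let $\delta_n=\beta/n$ with $\beta\in[1/L,L]$. There are $\varepsilon_0>0$ and $n_0$, depending only on $k,m,L$, such that for $0<\varepsilon\le\varepsilon_0$ and $n\ge n_0$,
\[
c\,\varepsilon^2\omega_n^2\ \le\ \inf_{\hat\theta}\sup_{P\in\mathfrak N_\varepsilon}\E_P[R_P(\hat\theta)]\ \le\ \sup_{P\in\mathfrak N_\varepsilon}\E_P[R_P(\bar\theta_n)]\ \le\ C\omega_n^2 .
\]
The infimum is over all $\Theta$-valued estimators based on $n$ i.i.d.\ observations from $P$.
\end{theorem}

\pf \emph{Upper bound.} We check that each $P\in\mathfrak N_\varepsilon$ satisfies Assumption \ref{A1} with $C$ in place of $L$. Parts (i) and (ii) are immediate. For $\varphi:=f_P-f$ we have
\[
\varphi(\theta+u)-\varphi(\theta)=\E\int\big(\psi(s-Tu)-\psi(s)\big)\,(hp)(s+T\theta)\,ds .
\]
Since $|hp|+|\nabla(hp)|\le C\varepsilon p$, it follows from \eqref{mono} that $\varphi$ and $\nabla\varphi$ are $C\varepsilon$-Lipschitz. For small $\varepsilon_0$, the function $f_P$ is therefore strongly convex on $U$, and its minimizer over $\Theta$ satisfies $|\theta_P|\le C\varepsilon$. Outside $U$ we have $R_P(\theta)\ge|\theta|^2/L-C\varepsilon|\theta|\ge c$. This proves (iii). By the triangle inequality for standard deviations, (iv) holds for one of the points $\theta^\circ$ and $0$. Finally, by \eqref{bias}, the premium of $P$ at $\theta_P$ is at most $C\omega(\delta)$. Theorem \ref{upper} now applies.

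\emph{Lower bound.} Let $0<a\le c\,\omega_n$. We construct a point $\theta_1\in U$ with $|\theta_1|\le Ca$, and a function $h$ that is bounded by $C$ and $C$-Lipschitz in $y$, such that
\begin{equation}\label{hard}
\E[h]=0,\qquad\E[h^2]\le C/n,\qquad\E\big[h\,(l(X,0)-l(X,\theta_1))\big]\ge ca\,\omega_n .
\end{equation}

Suppose first that $\omega_n\ge Kn^{-1/2}$, where $K$ is a large constant. For $n\ge n_0$ there is $t\le1$ with $tB(t)=1/n$. Then $\omega_n\le\frac32B(t)$. Propositions \ref{envelope}(b) and \ref{displ}(a) give $\E[q_t^2]\le C/n$. By Proposition \ref{displ}(c), some cell $A$ satisfies $\E[q_tJ_a\I_A]\ge ca\,\omega_n$. Take
\[
\theta_1:=2La\,e_A,\qquad h:=q_t\I_A-\E[q_t\I_A].
\]
By \eqref{cell} and \eqref{mono}, the last expectation in \eqref{hard} is at least $ca\,\omega_n-Can^{-1/2}$. This proves \eqref{hard} once $K$ is fixed large enough.

Suppose now that $\omega_n<Kn^{-1/2}$. Let $N:=\lceil1/a\rceil$, $\theta_1:=\theta^\circ/N$ and $w:=T\theta_1$. Put $d(s):=\psi(s)-\psi(s-w)$ and
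\[
V(s):=\sum_{j=0}^{N-1}\big(d(s-jw)-\E[d]\big)=\psi(s)-\psi(s-T\theta^\circ)-N\E[d].
\]
Then $|V|\le C$ by \eqref{mono}, and $\E[V^2]\ge1/L$. Let $\tilde V(s)$ be the average of $V$ over the ball of radius $\rho$ around $s$. By \eqref{mono}, $\E|\tilde V-V|\le C\rho$. So for a small constant $\rho$, the function $\tilde V$ is $C$-Lipschitz and $\E[\tilde VV]\ge1/(2L)$. A change of variables gives
\[
\E[\tilde VV]=N\,\mathrm{Cov}(u,d),\qquad u(s):=\frac1N\sum_{j=0}^{N-1}\tilde V(s+jw)\frac{p(s+jw)}{p(s)} .
\]
The function $u$ is bounded by $C$ and $C$-Lipschitz. Hence $h:=n^{-1/2}(u-\E[u])$ satisfies \eqref{hard}.

To finish, let $dP_\pm:=(1\pm\eta h)\,dP_*$ with $\eta:=c\varepsilon$, so that $P_\pm\in\mathfrak N_\varepsilon$. For every $\theta\in\Theta$,
\[
R_{P_+}(\theta)+R_{P_-}(\theta)\ge2f(0)-f_{P_+}(\theta_1)-f_{P_-}(0)\ge c\,\varepsilon a\,\omega_n-Ca^2 .
\]
If $a$ is a small multiple of $\varepsilon\omega_n$, this is at least $c\,\varepsilon^2\omega_n^2$. The Hellinger affinity of $P_+$ and $P_-$ is $\E\sqrt{1-\eta^2h^2}\ge1-1/(2n)$. So the affinity of their $n$-fold products is at least $1/2$, and $\int\min(dP_+^n,dP_-^n)\ge1/8$. The two expected regrets of any estimator therefore sum to at least $c\,\varepsilon^2\omega_n^2$. \qed

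The last step is Le Cam's two-point argument, and expressing a minimax rate through a modulus follows Donoho and Liu \cite{DL}. What is specific here is the least favorable pair. In the first case of the proof, the density is perturbed by a Lipschitz majorant of the distance that the Wasserstein adversary moves each point. A transport cost of order $1/n$ thereby becomes a chi-square distance of order $1/n$.

\subsection{Comparison with ERM}

\begin{assumption}\label{A3}
For every $z$ the function $\psi(\cdot,z)$ has a locally integrable weak gradient, and $\E|\nabla\psi(Y,Z)|^r<\infty$ for some $r\in(1,2)$.
\end{assumption}

Under Assumptions \ref{A2}(i) and \ref{A3}, put
\[
G(s):=\sup_{0<b\le1}b^{-1}\big(\psi(s+b\one)-\psi(s)\big).
\]
On almost every line parallel to $\one$, the function $\psi$ is monotone and equal a.e.\ to a locally absolutely continuous function, hence equal to it everywhere. The one-dimensional maximal inequality then gives $\E[G^r]<\infty$. For small $t$, monotonicity gives $0\le\psi_t-\psi\le|v_t|G-|v_t|^2/(2t)$. Therefore
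\begin{equation}\label{G}
|v_t|\le2tG,\qquad\psi_t-\psi\le|v_t|G .
\end{equation}
In the next theorem and in Section \ref{sec-sol}, constants may depend on the problem, but not on $n$.

\begin{theorem}\label{gap}
Suppose that Assumptions {\rm\ref{A1}}, {\rm\ref{A2}} and {\rm\ref{A3}} hold, and that $\omega(\delta)\asymp\delta^\gamma$ as $\delta\downarrow0$ for some $\gamma\in(0,1/2)$. Let $\delta_n=1/n$. Then there is $\gamma'<\gamma$ such that, for all large $n$,
\[
\E[R(\bar\theta_n)]\le Cn^{-2\gamma},\qquad\E[R(\theta_n)]\ge cn^{-2\gamma'}.
\]
\end{theorem}

\pf The first bound is Theorem \ref{upper}. Let $\nu:=\gamma/(1-\gamma)<1$. Since $B(t)=\sup_\delta\{\omega(\delta)-\delta/(2t)\}$, we have $B(t)\ge ct^\nu$ for small $t$. By \eqref{G}, $\psi_t-\psi\le a^{2-r}(2t)^{r-1}G^r$ on the set $\{|v_t|<a\}$. Also $\E[q_t^2]\le CtB(t)$. So \eqref{key} and the Cauchy--Schwarz inequality give
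\[
B(t)\le Ca^{-1}\sqrt{tB(t)\Gamma(a)}+Ca^{2-r}t^{r-1}.
\]
Decrease $r$ if necessary so that $r<1+\nu$, and let $\mu:=(1+\nu-r)/(2-r)$. Then $0<\mu<\nu$. For $a=ct^\mu$ with $c$ small, the last term is at most $B(t)/2$. Hence
\[
\Gamma(a)\ge ca^2B(t)/t\ge ca^2t^{\nu-1}.
\]
This is at least $na^4$ if $t^{2\mu+1-\nu}$ is a small multiple of $1/n$. For that choice, $a\asymp n^{-\gamma'}$ with
\[
\gamma'=\frac{\mu}{2\mu+1-\nu}<\frac{\nu}{1+\nu}=\gamma .
\]
Proposition \ref{erm} completes the proof. \qed

\begin{example}\label{power}{\rm
Let $k=m=1$, $T=1$ and $\psi(s)=s_+^\alpha$ with $0<\alpha<1/2$. This is a capacity problem with a concave shortage cost. Take any $g$ and $p$ for which Assumptions \ref{A1} and \ref{A2} hold, for instance a logistic density and a sufficiently convex quadratic $g$ that makes $\theta^*$ interior. Assumption \ref{A3} holds for $1<r<1/(1-\alpha)$.

With $b:=t^{1/(2-\alpha)}$ we have $\psi_t(s)=b^\alpha\psi_1(s/b)$. The function $\psi_1-\psi$ is integrable. Indeed, it is bounded, vanishes for large negative $s$, and is at most $\alpha^2s^{2\alpha-2}/2$ for $s>0$. Hence
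\[
B(\theta,t)\sim t^{(1+\alpha)/(2-\alpha)}\,p(\theta)\int(\psi_1-\psi)\qquad\text{as }t\downarrow0 .
\]
By \eqref{dual}, $\F(\theta,\delta)-f(\theta)\sim\varrho(\theta)\delta^\gamma$, where $\gamma=(1+\alpha)/3$ and $\varrho$ is a positive multiple of $p^{1-\gamma}$. So DRO attains the minimax regret $n^{-2(1+\alpha)/3}$.

On the other hand $\Gamma(a)\ge ca^{1+2\alpha}$, so by Proposition \ref{erm} the regret of ERM is at least $cn^{-2/(3-2\alpha)}$. For $\alpha=1/4$ the two rates are $n^{-5/6}$ and $n^{-4/5}$. The same scaling for $\psi(s)=\I\{s>0\}$ gives $\gamma=1/3$, the cube root rate of \cite{KP}. \hfill$\square$}
\end{example}

\begin{example}{\rm
Let $l(x,\theta)=\theta/2+(y-\theta)_++z\,\I\{y>\theta\}$ on $\Theta=[-1,1]$. Let $Y$ be standard logistic and let $Z$ be an independent Bernoulli variable with mean $\pi$. This is a newsvendor who occasionally pays a fixed charge for a shortage. Here
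\[
f(\theta)=\theta/2+\log(1+e^{-\theta})+\pi/(1+e^\theta),
\]
so Assumptions \ref{A1} and \ref{A2} hold with one $L$ for all small $\pi$. For $t,a\le1$ we have $B(t)\le C(t+\pi t^{1/2})$ and $\Gamma(a)\ge c\pi a$. Theorem \ref{upper} and Proposition \ref{erm} give, for $\pi\ge Cn^{-1/2}$,
\[
\E[R(\bar\theta_n)]\le C\big(n^{-1}+\pi^{4/3}n^{-2/3}\big),\qquad\E[R(\theta_n)]\ge c\,\pi^{2/3}n^{-2/3}.
\]
For fixed small $\pi$ and large $n$, DRO improves on ERM by a factor of at least $c\pi^{-2/3}$. For $\pi=n^{-1/4}$, DRO has the parametric regret $O(1/n)$, while ERM has regret at least $cn^{-5/6}$. \hfill$\square$}
\end{example}

\section{The Principles in Action: Optimal Solutions}\label{sec-sol}

We now extend the critical case of \cite{BS} to $\gamma<1/2$. Only a pointwise expansion of the population value is assumed. The expansion of its gradient is a consequence.

\begin{theorem}\label{clt}
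Suppose that Assumptions {\rm\ref{A1}}, {\rm\ref{A2}} and {\rm\ref{A3}} hold, that $\nabla\log p(\cdot|z)$ is $L$-Lipschitz for every $z$, and that $f$ is twice differentiable at $\theta^*$ with Hessian $H$. Suppose that for each $\theta$ near $\theta^*$,
\[
\F(\theta,\delta)=f(\theta)+\varrho(\theta)\delta^\gamma+o(\delta^\gamma)\qquad\text{as }\delta\downarrow0,
\]
where $0<\gamma<1/2$ and $\varrho_*:=\varrho(\theta^*)>0$. Suppose also that the limit
\[
S:=\lim_{t\downarrow0}\E[T^Tv_tv_t^TT]\big/\E|v_t|^2
\]
exists, with $v_t$ evaluated at $Y-T\theta^*$. {\rm(}If $k=m=1$ and $T=1$, then $S=1$.{\rm)} Then $\varrho$ is differentiable at $\theta^*$. For $\delta_n=\beta/n$ with $\beta>0$,
\begin{equation}\label{limit}
n^\gamma(\bar\theta_n-\theta^*)\dst H^{-1}\big(2\gamma\varrho_*\beta^{\gamma-1/2}\xi-\beta^\gamma\nabla\varrho(\theta^*)\big),\qquad\xi\sim N(0,S),
\end{equation}
and
\begin{equation}\label{limreg}
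n^{2\gamma}\E[R(\bar\theta_n)]\to2\gamma^2\varrho_*^2\beta^{2\gamma-1}\,\mathrm{tr}(H^{-1}S)+\tfrac12\beta^{2\gamma}\,\nabla\varrho(\theta^*)^TH^{-1}\nabla\varrho(\theta^*).
\end{equation}
\end{theorem}

\pf Enlarge $L$ so that $\beta\in[1/L,L]$, and use the notation of the proof of Theorem \ref{upper}. That theorem shows that $n^\gamma\bar\theta_n$ is tight.

\emph{The dual variable.} Let $\nu:=\gamma/(1-\gamma)$. Recall that $B(\theta,t)=\sup_\delta\{\F(\theta,\delta)-f(\theta)-\delta/(2t)\}$. By concavity, only small $\delta$ matter as $t\downarrow0$. Hence
\begin{equation}\label{Basym}
B(\theta,t)\sim(1-\gamma)\varrho(\theta)\big(2\gamma\varrho(\theta)t\big)^\nu .
\end{equation}
Put $t_n:=\delta_n^{1-\gamma}/(2\gamma\varrho_*)$. Then $I_n\subset[ct_n,Ct_n]$. Uniformly for $x\in[c,C]$,
\[
\frac{\delta_n}{2xt_n}+B(xt_n)=\varrho_*\delta_n^\gamma\big(\gamma/x+(1-\gamma)x^\nu+o(1)\big).
\]
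The function $\gamma/x+(1-\gamma)x^\nu$ has its unique minimum at $x=1$. By \eqref{event} and \eqref{bias}, and since $B(\tau)=o(n^{-\gamma})$, the left side differs from $M_n(\bar\theta_n,xt_n)-\E_{P_n}[l_\tau(X,\bar\theta_n)]$ by $o_p(n^{-\gamma})$, uniformly in $x$. Therefore $\bar t_n/t_n\to1$ in probability.

\emph{The bias.} We have $B(\theta,t)=\E[(\psi_t-\psi)(Y)\,p(Y+T\theta)/p(Y)]$. Expanding the ratio gives
\[
B(\theta,t)=B(t)\big(1+b_t^T\theta+O(|\theta|^2)\big)
\]
uniformly in $t\le1$, with $|b_t|\le C$. By \eqref{Basym}, every limit point $b$ of $b_t$ as $t\downarrow0$ satisfies
\[
(\varrho(\theta)/\varrho_*)^{1/(1-\gamma)}=1+b^T\theta+O(|\theta|^2).
\]
So $\varrho$ is differentiable at $0$, and $b_t\to\nabla\varrho(0)/((1-\gamma)\varrho_*)$. Since $B(t_n)\sim(1-\gamma)\varrho_*\delta_n^\gamma$, we obtain, uniformly for bounded $u$,
\begin{equation}\label{biaslim}
n^{2\gamma}\big(B(n^{-\gamma}u,\bar t_n)-B(\bar t_n)\big)=\beta^\gamma\nabla\varrho(0)^Tu+o_p(1).
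\end{equation}

\emph{Linearization of the noise.} Let $|w(Z)|\le a:=Cn^{-\gamma}$. We have $\min(q^2,aq)\le a^{2-r}q^r$ and $a/t_n\asymp n^{1-2\gamma}$. So Proposition \ref{displ}(a),(b) and \eqref{G} give
\begin{equation}\label{transl}
\E|\nabla\psi_{t_n}(Y+w)-\nabla\psi_{t_n}(Y)|^2\le C(a/t_n)^{2-r}=o(n^{1-2\gamma}).
\end{equation}
Choose $\eta_n\downarrow0$ such that $|\bar t_n/t_n-1|\le\eta_n$ with probability tending to one. Fix $K$, and consider the functions
\[
\phi_{\theta,t}:=h_{\theta,t}+\theta^TT^T\nabla\psi_{t_n},\qquad|\theta|\le Kn^{-\gamma},\quad|t/t_n-1|\le\eta_n .
\]
They obey the bounds of Proposition \ref{chain}(b) with $t_0=2t_n/3$, that is, with $\sigma\asymp n^{1/2-2\gamma}$, $b\asymp n^{(1-3\gamma)/2}$ and exponent $1/2$. By \eqref{transl} and Proposition \ref{envelope}(c), their $L^2$ norms are uniformly $o(\sigma)$. Taking the geometric mean of these two bounds on an increment, we see that Proposition \ref{chain}(a) applies with $o(\sigma)$ in place of $\sigma$. Hence $\sup|(P_n-P_*)\phi_{\theta,t}|=o_p(n^{-2\gamma})$. It follows that, uniformly for bounded $u$,
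\begin{equation}\label{noiselim}
n^{2\gamma}(P_n-P_*)h_{n^{-\gamma}u,\bar t_n}=-u^T\xi_n+o_p(1),\qquad\xi_n:=n^\gamma(P_n-P_*)T^T\nabla\psi_{t_n}.
\end{equation}

\emph{The normal limit.} By \eqref{subgrad}, for every $x>0$,
\[
B(xt)-B(t)\ge(1-1/x)\,\E|v_t|^2/(2t).
\]
Divide by $B(t)$, let $t\downarrow0$, and then let $x\to1$ from each side. This gives $\E|v_t|^2\sim2\nu tB(t)$, so $\E|v_{t_n}|^2\sim\delta_n$. By \eqref{G}, $\E|\nabla\psi_{t_n}|$ is bounded. Therefore
\[
\mathrm{Cov}(\xi_n)=n^{2\gamma-1}t_n^{-2}\delta_n\,S+o(1)\to(2\gamma\varrho_*)^2\beta^{2\gamma-1}S .
\]
The summands of $\xi_n$ are bounded by $Cn^{\gamma-1}t_n^{-1/2}\to0$. By the Lindeberg--Feller theorem, $\xi_n\dst2\gamma\varrho_*\beta^{\gamma-1/2}\xi$.

Now insert \eqref{biaslim} and \eqref{noiselim} into \eqref{decomp}. The tight sequence $n^\gamma\bar\theta_n$ minimizes a function that equals
\[
\tfrac12u^THu+\big(\beta^\gamma\nabla\varrho(0)-\xi_n\big)^Tu+o_p(1)
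\]
uniformly on bounded sets. The matrix $H$ is positive definite by Assumption \ref{A1}(iii), so \eqref{limit} follows. Finally, $n^{2\gamma}R(\bar\theta_n)\I_{\mathcal E_n}$ is uniformly integrable by \eqref{tail}, and $\mathcal E_n^c$ contributes $O(n^{2\gamma-1})$. This proves \eqref{limreg}. \qed

Suppose that $S\ne0$ and $\nabla\varrho(\theta^*)\ne0$. Then the limit in \eqref{limreg} tends to infinity both as $\beta\downarrow0$ and as $\beta\to\infty$. It is minimized at
\[
\beta^*=\frac{2\gamma(1-2\gamma)\,\varrho_*^2\,\mathrm{tr}(H^{-1}S)}{\nabla\varrho(\theta^*)^TH^{-1}\nabla\varrho(\theta^*)} .
\]
In Example \ref{power} with a logistic density and quadratic $g$, all hypotheses of Theorem \ref{clt} hold. If $p'(\theta^*)\ne0$, then
\[
\beta^*=\frac{2\gamma(1-2\gamma)}{(1-\gamma)^2}\Big(\frac{p(\theta^*)}{p'(\theta^*)}\Big)^2 .
\]
The factor $1-2\gamma$ vanishes at the smooth value $\gamma=1/2$, in agreement with \cite{Lam}. For smooth losses, $1/n$ is the largest order of budget that preserves the rate of ERM. For the rough losses of Theorem \ref{clt}, the same order of budget improves that rate to the minimax rate.

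\end{document}
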